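# A Finite-Sample Wilks Inequality for Moment Constraints in Confounding Robust Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case value of a policy under unobserved confounding can be estimated by minimizing over weights that balance $D$ features exactly. Each constraint sharpens the bound, but too many make it optimistic. We determine how large this optimism can be.

Consider a box sensitivity model with known observational propensities. Suppose that the weighted rewards are no more spread out around the relevant conditional quantile than an asymmetric Laplace law of scale $\kappa$. Then $n$ times the excess of the estimator over an unbiased oracle is stochastically dominated by $(\kappa/2)\chi^2_{2D+2}$, and by $(\kappa/2)\chi^2_{2D}$ if the features are well specified. This holds for every $n$, every $D$, and all features computed from the actions and contexts, and the second bound is attained.

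The underlying result is a version of Wilks's theorem with doubled degrees of freedom. It holds for convex regression losses, under a scale condition on the noise and no condition on the design. We use it to select constraints and learn policies on a single sample, with a finite-sample certificate for bounded rewards and weights. Under an integrated scale condition, we also bound the optimism for general conditional f-constraints.

## 1 INTRODUCTION

When logged actions depend on a variable that was not recorded, the value of a new policy is not identified. Sensitivity analysis reports instead the smallest value compatible with a given amount of confounding (Tan, 2006). Such a report is useful only if it is tight enough to inform a decision and is still a lower bound.

Ishikawa and He (2023) proposed a general way to tighten it. The unknown inverse probability weights satisfy a conditional moment constraint. Their kernel conditional moment constraint (KCMC) estimator, in its hard form, imposes this constraint along $D$ features, usually kernel principal components. They proved consistency for a fixed list of features.

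Their experiments show the difficulty that remains. With $n=500$ and $D=100$, the hard constraints give much tighter bounds than the other sharp methods. During policy learning, the estimated lower bound even rises above the true value. They describe a trade-off between sharpness and credibility, and they advise care in choosing $D$.

Asymptotic theory for fixed $D$ cannot settle this trade-off. The features are computed from the sample, their number is comparable to $n$, and they may concentrate on a few observations. We show that the optimism nevertheless obeys an explicit bound that involves the features only through their number.

**Our contributions.** First, we prove a Wilks inequality that holds for every design and sample size. In quantile regression with $D$ regressors and independent errors of quantile scale at most $\kappa$ (defined in Section 3), the loss removed by fitting is stochastically dominated by $(\kappa/2)\chi^2_{2D}$ (Theorem 1). The bound is attained. For identically distributed errors, a finite quantile scale is also necessary for any bound of this form. Theorem 2 treats general convex losses under a corresponding condition on the error density.

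Second, under this scale condition we obtain the exact worst-case law of the optimism of the well-specified KCMC estimator with box constraints. Misspecification adds at most two degrees of freedom (Theorem 3). For Tan's model with well-specified features and bounded densities, we also prove a lower bound of order $D/n$ for every design. In that setting the estimator has the oracle's limit law if and only if $D=o(\sqrt n)$.

Third, we prove a one-sided bound for general conditional f-constraints, under an integrated scale condition. The features again enter only through a term of order $D/n$ (Theorem 4).

Fourth, for box constraints we give a penalty that lets one choose the kernel, the number of constraints, and a mixture policy on the same sample. With bounded rewards and weights and a known bound on the scale, the result is a finite-sample lower confidence bound for the learned policy and a regret guarantee (Theorem 5).

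**Related work.** Dorn and Guo (2023) connected sharp sensitivity bounds to quantile regression. The closest work is Ishikawa, He and Kanamori (2023), who derive asymptotic normality and an information criterion for KCMC from finite-dimensional M-estimation theory. Dorn, Guo and Kallus (2025) and Hess et al. (2026) avoid optimism by fitting nuisance functions on a separate sample. They also account for estimated propensities, which we do not. Kallus and Zhou (2021) analyze policy learning without conditional moment constraints.

Wilks's (1938) theorem has an asymptotic counterpart in quantile regression (Koenker and Machado, 1999). Versions in growing dimension rest on local quadratic approximations (Portnoy, 1988; Spokoiny, 2012). Boucheron and Massart (2011) prove concentration of the empirical excess risk under margin and complexity conditions. Sur, Chen and Candès (2019) and Gibbs, Cherian and Candès (2025) study overfitting when $D/n$ converges, for particular random designs. Chernozhukov, Hansen and Jansson (2009) obtain finite-sample inference for quantile regression from residual signs rather than the optimized loss. Dyer, Frieze and McDiarmid (1986) bound the expected value of random linear programs uniformly over constraint matrices.

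Our proof uses two classical ideas: Fisher's (1934) conditioning on the residual configuration, and the comparison of level sets of a log-concave density (Lovász and Vempala, 2007; see also Fradelizi, Madiman and Wang, 2016). Together they cover a correctly specified log-concave likelihood, and we claim no novelty for that step. The loss in sensitivity analysis, however, is dictated by the confounding model and is not a likelihood. We bridge this gap with a pathwise comparison. To our knowledge, the resulting inequalities are new.

## 2 BACKGROUNDS AND PROBLEM SETTINGS

### 2.1 The Conditional Moment Bound

A logging policy $\pi_{\rm base}(t|x,u)$ chooses an action $T$ from a context $X$ and a hidden variable $U$, and a reward $Y$ follows. Put $Z=(T,X)$. We observe $n$ independent copies of $(Y,Z)$, and we write $\hat{\mathbb E}_n$ for the sample average. As in Ishikawa and He (2023), the observational propensity $p_{\rm obs}(t|x)$ is known.

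For a target policy $\pi$, let
$$c(z)=\pi(t|x)/p_{\rm obs}(t|x),\qquad r=c(Z)Y .$$
The policy value is $V(\pi)=\mathbb E[w_{\rm true}\,r]$, where $w_{\rm true}=\mathbb E[p_{\rm obs}/\pi_{\rm base}\mid Y,Z]$. This weight satisfies $\mathbb E[w_{\rm true}|Z]=1$.

A conditional f-constraint consists of a budget $\gamma$ and lower semicontinuous convex functions $f_z:[0,\infty)\to(-\infty,\infty]$ with $f_z(1)=0$. It implies $\mathbb E f_Z(w_{\rm true})\le\gamma$. Hence $V(\pi)$ is at least
$$V^{\rm CMC}(\pi)=\inf\big\{\mathbb E[wr]:\ w(Y,Z)\ge0,\ \mathbb E[w|Z]=1,\ \mathbb E f_Z(w)\le\gamma\big\}.\tag{1}$$
We take (1) as the target of estimation. Whether some confounder attains it is a separate question.

### 2.2 Hard Moment Constraints

Given features $\psi_1,\dots,\psi_D$, the estimator is
$$\hat V^{\rm KCMC}=\inf\Big\{\frac1n\sum_i w_ir_i:\ w\ge0,\ \frac1n\sum_i f_{Z_i}(w_i)\le\gamma,\ \sum_i(w_i-1)\psi_d(Z_i)=0\ \ \forall d\Big\}.\tag{2}$$

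We call $\mathbf Z=(Z_1,\dots,Z_n)$ the design. The features may depend on $\mathbf Z$ in any measurable way, so kernel principal components computed from the sample are allowed. Let $\Psi\subseteq\mathbb R^n$ be the span of the vectors $(\psi_d(Z_i))_{i\le n}$.

### 2.3 Box Constraints and the Oracle

A box constraint requires $a(z)\le w\le b(z)$, where $0\le a<1<b<\infty$. We assume $\mathbb E[b(Z)|r|]<\infty$ and define
$$\Delta=b-a,\qquad \tau=\frac{1-a}{b-a},\qquad \omega=c\Delta,\qquad \rho_\tau(e)=\tau e+(-e)_+ .$$
In Tan's model with parameter $\Gamma>1$, the level $\tau=1/(1+\Gamma)$ is constant. A subscript $i$ denotes evaluation at $Z_i$.

Linear programming duality gives
$$\hat V^{\rm KCMC}=\max_{\eta\in\Psi}\ \frac1n\sum_i\big[r_i-\Delta_i\rho_{\tau_i}(r_i-\eta_i)\big].\tag{3}$$

Let $F_z$ be the law of $Y$ given $Z=z$, and let $q(z)$ be its lower $\tau(z)$-quantile. The population dual solution is $\eta^*=cq$ (Dorn and Guo, 2023; Ishikawa and He, 2023). Inserting it in (3) defines the oracle
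$$\hat V^{\rm or}=\hat{\mathbb E}_n[\varphi],\qquad \varphi=c(Z)\big[Y-\Delta(Z)\rho_{\tau(Z)}(Y-q(Z))\big].$$

The oracle is unbiased for $V^{\rm CMC}$. Indeed, $\varphi\le wr-(w-1)\eta^*$ for every $w\in[a,b]$. Equality holds for the weight equal to $b$ below $q$ and to $a$ above $q$, and its value at $q$ can be chosen to make it feasible.

The *optimism* is $\hat V^{\rm KCMC}-\hat V^{\rm or}$. The features are *well specified* if $(\eta_i^*)_i\in\Psi$. In general, their specification error is
$$S_n=\inf_{\eta\in\Psi}\frac1n\sum_i\Delta_i\,\mathbb E\big[\rho_{\tau_i}(r_i-\eta_i)-\rho_{\tau_i}(r_i-\eta_i^*)\mid Z_i\big]\ \ge 0 .$$

## 3 A WILKS INEQUALITY FOR ARBITRARY DESIGNS

We write $B\preceq B'$ if $\mathbb P(B>t)\le\mathbb P(B'>t)$ for all $t$. Let $G_D$ have the Gamma law with shape $D$ and scale 1, so that $2G_D\sim\chi^2_{2D}$.

### 3.1 The Quantile Scale

The standard asymmetric Laplace law at level $\tau$ has density $\tau(1-\tau)e^{-\rho_\tau}$. Its quantile function is
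$$L_\tau(u)=\frac1{1-\tau}\log\frac u\tau\quad(u\le\tau),\qquad L_\tau(u)=\frac1\tau\log\frac{1-\tau}{1-u}\quad(u\ge\tau).$$
For a law $F$ with left-continuous quantile function $Q$, we define the *quantile scale*
$$\kappa_\tau(F)=\sup_{u\ne\tau}\frac{Q(u)-Q(\tau)}{L_\tau(u)} .$$

**Lemma 1 (Examples).** Let $Y\sim F$ and $q=Q(\tau)$.

1. If $F$ has a log-concave density $p$, then $\kappa_\tau(F)=\tau(1-\tau)/p(q)$. If also $Y\in[0,1]$, then $\kappa_\tau(F)\le1/4$.
2. If $F$ is supported on an interval and has density at least $p_0$ there, then $\kappa_\tau(F)\le\tau(1-\tau)/p_0$.
3. If $Y\in[0,1]$, $\mathbb P(Y<q)\le\tau-\delta$ and $\mathbb P(Y\le q)\ge\tau+\delta$, then $\kappa_\tau(F)\le\tau(1-\tau)/\delta$.

### 3.2 Quantile Losses

Fix levels $\tau_1,\dots,\tau_n\in(0,1)$ and a linear subspace $\mathcal E\subseteq\mathbb R^n$. The loss removed by fitting $\mathcal E$ to a vector $e$ is
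$$W(e;\mathcal E)=\sum_i\rho_{\tau_i}(e_i)-\min_{v\in\mathcal E}\sum_i\rho_{\tau_i}(e_i-v_i).$$
Let $A$ have independent standard asymmetric Laplace coordinates at the levels $\tau_i$.

**Theorem 1 (Wilks inequality for quantile losses).** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, and let the lower $\tau_i$-quantile of $\varepsilon_i$ be zero.

(a) If each $\varepsilon_i$ has quantile scale at most $\kappa$ at level $\tau_i$, and $\dim\mathcal E\le D$, then
$$W(\varepsilon;\mathcal E)\ \preceq\ \kappa\,W(A;\mathcal E)\ \preceq\ \kappa\,G_D .$$

(b) All three laws coincide when $\varepsilon=\kappa A$ and $\mathcal E$ is a $D$-dimensional coordinate subspace.

(c) Suppose that the errors have a common law $F$ and a common level $\tau$, and let $\mathcal E$ be the constant vectors. If some finite $C$ satisfies $W(\varepsilon;\mathcal E)\preceq CG_1$ for all $n$, then $\kappa_\tau(F)<\infty$.

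For a common log-concave law, fixed $D$ and a regular design, the classical limit of $W$ is $(\kappa_\tau/2)\chi^2_D$ (Koenker and Machado, 1999). Thus doubling the degrees of freedom turns the limit theorem into an inequality valid for all $n$ and all designs. Comparing tails in this limit also shows that the factor $\kappa_\tau$ cannot be reduced for any log-concave law.

The middle law in (a) is the exact worst case for a given $\mathcal E$, and it can be simulated.

### 3.3 General Convex Losses

**Theorem 2 (Wilks inequality for convex losses).** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent with densities $p_i$. Let $\ell_i:\mathbb R\to\mathbb R$ be convex, with right derivatives such that $\ell_i'(\varepsilon_i)$ is integrable and has mean zero. Suppose that for some $\kappa>0$ and all $i$,
$$\mathbb E\big[\ell_i'(\varepsilon_i)\mathbf 1\{\varepsilon_i>y\}\big]\le\kappa\,p_i(y)\quad\text{for almost every }y.\tag{4}$$
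Then, for every subspace $\mathcal E$ of dimension at most $D$,
$$\sum_i\ell_i(\varepsilon_i)-\inf_{v\in\mathcal E}\sum_i\ell_i(\varepsilon_i-v_i)\ \preceq\ \kappa\,G_D .$$

When $\ell_i=-\log p_i$, condition (4) is an identity with $\kappa=1$. For least squares, it bounds the Stein kernel of the errors. In a linear model, either theorem gives a finite-sample confidence set: keep every coefficient vector whose loss exceeds the minimum by at most the chosen quantile of $\kappa G_D$.

## 4 THEORETICAL ANALYSIS

We now apply Theorem 1 to the estimator (2). All proofs are in the appendix.

### 4.1 Optimism Under Box Constraints

**Assumption 1 (Bounded scale).** $\omega(z)\,\kappa_{\tau(z)}(F_z)\le\kappa$ for almost every $z$ with $\omega(z)>0$.

For example, if the rewards have log-concave conditional densities on $[0,1]$, one may take $\kappa=\sup_z\omega(z)/4$. No smoothness in $z$ is required.

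**Theorem 3 (Optimism).** Under box constraints and Assumption 1, the following hold conditionally on the design, for all $n$ and $D$.

(a) For any features,
$$n\big(\hat V^{\rm KCMC}-\hat V^{\rm or}\big)\preceq\kappa\,G_{D+1}.$$
For well-specified features the bound is $\kappa G_D$. For every $D\le n$ and $\Gamma>1$, some well-specified instance of Tan's model has exactly this law.

(b) For any features,
$$\mathbb E\big[\,|\hat V^{\rm KCMC}-\hat V^{\rm or}|\ \big|\ \mathbf Z\big]\le S_n+\frac{2\kappa(D+1)}n .$$

(c) Suppose that $\tau$ is constant, the features are well specified, and $\dim\Psi=D$. Suppose also that $\omega(Z)Y$ has conditional density at most $\bar p$. Then
$$\frac{\tau(1-\tau)\min(\tau,1-\tau)}{2\bar p}\cdot\frac Dn\ \le\ \mathbb E\big[\hat V^{\rm KCMC}-\hat V^{\rm or}\mid\mathbf Z\big]\ \le\ \kappa\,\frac Dn .$$

Part (b) quantifies the trade-off between sharpness and credibility. Part (c) shows that, in its setting, no choice of well-specified features avoids the cost.

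**Corollary 1 (How many constraints can be imposed).** Fix a data distribution that satisfies Assumption 1, with $\sigma^2=\operatorname{Var}\varphi<\infty$. Let $D=D_n$ be deterministic. If $D_n=o(\sqrt n)$ and $\sqrt n\,S_n\to0$ in probability, then
$$\sqrt n\,(\hat V^{\rm KCMC}-V^{\rm CMC})\Rightarrow N(0,\sigma^2).$$
Under the conditions of Theorem 3(c), this limit holds if and only if $D_n=o(\sqrt n)$. Under the same conditions, the estimator is consistent if and only if $D_n=o(n)$.

For log-concave rewards, the overall scale need not be known. Put $\hat V^{\rm IPW}=\hat{\mathbb E}_n[r]$ and
$$m_\tau(u)=\frac{1-\tau}\tau\log\frac{1-u}{1-\tau}\quad(u\le\tau),\qquad m_\tau(u)=\frac\tau{1-\tau}\log\frac u\tau\quad(u\ge\tau).$$

**Corollary 2 (Unknown scale).** Consider box constraints with constant $\tau$. Suppose that every $F_z$ has a log-concave density, and that the scales $\kappa_\tau(F_z)$ differ by at most a known factor $\Lambda$. Define two numbers:

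- $g$ is the $(1-\alpha/2)$-quantile of $\Lambda(\max_i\omega_i)G_{D+1}$;
- $t$ is the $(\alpha/2)$-quantile of $\sum_i\omega_im_\tau(\zeta_i)$, where the $\zeta_i$ are independent and uniform on $(0,1)$.

If $t>g$, then with probability at least $1-\alpha$ given the design,
$$\hat V^{\rm or}\ \ge\ \hat V^{\rm IPW}-\frac t{t-g}\big(\hat V^{\rm IPW}-\hat V^{\rm KCMC}\big).$$

For additive log-concave noise independent of $Z$, we have $\Lambda=1$, and the correction involves no unknown quantity.

Without any scale condition the order of the optimism changes.

**Proposition 1 (Arbitrary bounded rewards).** Under box constraints, if $Y\in[0,1]$ and $\omega\le\bar\omega$, then
$$\mathbb E\big(\hat V^{\rm KCMC}-\hat V^{\rm or}\big)_+\le\bar\omega\sqrt{\frac{D+1}{2n}} .$$
For each fixed $\tau$, binary rewards with $D$ equal strata attain the order $\sqrt{D/n}$.

### 4.2 Conditional f-constraints

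Let $w^0$ be any feasible weight in (1), such as the true weight or a minimizer. For $\lambda>0$, put $\tau_\lambda(z)=\mathbb P(w^0>\lambda\mid Z=z)$.

**Assumption 2 (Integrated scale).** There is a function $k\ge0$ with $K=\int_0^\infty k(\lambda)\,d\lambda<\infty$ such that
$$c(z)\,\kappa_{\tau_\lambda(z)}(F_z)\le k(\lambda)$$
whenever $c(z)>0$ and $0<\tau_\lambda(z)<1$.

When $c\le\bar c$, Lemma 1 gives two examples.

- If $w^0\in[a,b]$ for constants $a,b$, and the rewards have log-concave conditional densities on $[0,1]$, one may take $K=\bar c(b-a)/4$.
- If $\operatorname{Var}(w^0|Z)\le s^2$ and every $F_z$ satisfies Lemma 1(2), one may take $K=2\bar cs/p_0$. Here we use Chebyshev's bound $\tau_\lambda(1-\tau_\lambda)\le\min\{1/4,\ s^2/(\lambda-1)^2\}$.

**Theorem 4 (Optimism under f-constraints).** Let $\gamma>0$, and let $\Psi$ contain the constants. Suppose that Assumption 2 holds and $\mathbb E[(1+w^0)|r|]<\infty$. Suppose also that $h(Z)=\mathbb E[f_Z(w^0)|Z]$ has finite variance $\sigma_h^2$.

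Then there is a function $R(Y,Z)\ge0$, depending on neither $n$ nor the features, with $\mathbb E[R|Z]\le K$ and $\mathbb E[r-R]\le\mathbb E[w^0r]$, such that
$$\hat V^{\rm KCMC}\le\hat{\mathbb E}_n[r-R]+\frac{(\hat{\mathbb E}_nh-\gamma)_+}\gamma\,\hat{\mathbb E}_nR+\frac{\bar W}n .\tag{5}$$
Here $\bar W\ge0$ satisfies $\mathbb E[\Phi(\bar W)|\mathbf Z]\le\mathbb E\Phi(KG_{D+2})$ for every nondecreasing convex $\Phi$. In particular,
$$\mathbb E\hat V^{\rm KCMC}\le\mathbb E[w^0r]+K\Big(\frac{D+2}n+\frac{\sigma_h}{2\gamma\sqrt n}\Big).$$

The proof divides $w^0$ into layers, balances each layer exactly, and adds the layers back together.

### 4.3 Constraint Selection and Policy Learning

We return to box constraints. Fix base policies $\pi_1,\dots,\pi_N$ and a finite list of candidates. Candidate $j$ has three components:

- $D_j$ features, which may depend on the design;
- the set $\Pi_j$ of mixtures of $M_j$ specified base policies;
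- a weight $\nu_j>0$, where $\sum_j\nu_j\le1$.

In the manner of Barron, Birgé and Massart (1999), define
$$\operatorname{pen}_j=\frac{2\kappa}n\Big[(D_j+M_j)\log2+\log\frac1{\nu_j}\Big],\qquad \check V_j(\pi)=\hat V_j^{\rm KCMC}(\pi)-\operatorname{pen}_j .$$
Let $(\hat\jmath,\hat\pi)$ maximize $\check V_j(\pi)$ over $j$ and $\pi\in\Pi_j$. By (3), this takes one linear program per candidate. Write $S_{n,j}(\pi)$ for the specification error of candidate $j$ at $\pi$.

**Theorem 5 (Selection and learning on one sample).** Suppose that Assumption 1 holds for every base policy, with the same $\kappa$.

(a) Given the design,
$$\max_j\sup_{\pi\in\Pi_j}\big\{\check V_j(\pi)-\hat V^{\rm or}(\pi)\big\}\preceq\frac{2\kappa}nG_1 .$$
For a single policy, it follows that
$$\mathbb E\big[\,|\max_j\check V_j-\hat V^{\rm or}|\ \big|\ \mathbf Z\big]\le\min_j\{S_{n,j}+\operatorname{pen}_j\}+\frac{4\kappa}n .$$

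For (b) and (c), suppose also that $Y\in[0,1]$, $b\le\bar b$, and $c\le\bar c$ for every base policy.

(b) With probability at least $1-\alpha$,
$$V^{\rm CMC}(\hat\pi)\ \ge\ \check V_{\hat\jmath}(\hat\pi)-\bar b\bar c\sqrt{\frac{\log(2N/\alpha)}{2n}}-\frac{2\kappa\log(2/\alpha)}n .$$

(c) For every $j$ and $\pi\in\Pi_j$,
$$V^{\rm CMC}(\pi)-\mathbb EV^{\rm CMC}(\hat\pi)\ \le\ \mathbb ES_{n,j}(\pi)+\operatorname{pen}_j+\frac{2\kappa}n+\bar b\bar c\sqrt{\frac{\log N}{2n}} .$$

If the sensitivity model is correct, (b) is also a lower confidence bound for the true value $V(\hat\pi)$. The square-root terms come from sampling error and the choice of policy, and they would be present even with known quantiles. Fitting and selecting the constraints contribute only the specification error and terms with denominator $n$.

## 5 NUMERICAL EXAMPLES

The following values are evaluations of our bounds, not simulations.

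**Gaussian rewards.** Consider Tan's model with homoscedastic Gaussian rewards, constant $\omega>0$, and any well-specified features of rank $D$. Take $n=500$ and $D=100$, the sizes used by Ishikawa and He (2023). The table gives the bias of $\hat V^{\rm KCMC}$ as a fraction of $\mathbb E r-V^{\rm CMC}$, the correct allowance for confounding.

| $\Gamma$ | Lower bound, Theorem 3(c) | Fixed-$D$ approximation | Upper bound, Theorem 3(c) |
|---|---|---|---|
| 1.5 | 6.2% | 16.1% | 32.2% |
| 2 | 5.1% | 16.8% | 33.7% |
| 3 | 3.6% | 18.6% | 37.2% |

**Doubling with small leverage.** Take $\varepsilon=\kappa A$ and $D$ strata of size $m$. With probability $(1-\tau)^m$, all errors in a given stratum are positive. Fitting their minimum then removes a loss distributed as $\kappa G_1$. Hence
$$\mathbb EW\ge(1-\tau)^m\kappa D .$$
As $\Gamma\to\infty$ with $m$ fixed, this approaches the upper bound $\kappa D$, although every leverage equals $1/m$. So the extra degrees of freedom are needed even when no observation is isolated by the features.

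## 6 CONCLUSION

For box constraints with bounded quantile scale, $D$ well-specified moment constraints create an optimism whose worst-case law is exactly $(\kappa/2n)\chi^2_{2D}$. Since the bound involves the features only through their number, it supports choosing kernels and policies on the sample used for evaluation.

Our results assume known observational propensities and concern hard constraints. For general f-constraints, the bound is one-sided and holds in increasing convex order. We do not know the exact worst-case law in that setting.

## A Proofs of the Wilks Inequalities

Throughout, $\zeta_1,\dots,\zeta_n$ are independent and uniform on $(0,1)$. All claims concern distributions, so we may realize independent variables with quantile functions $Q_i$ as $Q_i(\zeta_i)$.

### A.1 Log-concave Likelihoods

**Lemma 2.** Let $B$ have density $e^{-H}$ on $\mathbb R^n$, where $H$ is finite and convex. If $\dim\mathcal E\le D$, then
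$$H(B)-\min_{v\in\mathcal E}H(B-v)\preceq G_D .$$

*Proof.* The variable $G_D$ increases stochastically with $D$, so we may assume $\dim\mathcal E=D\ge1$. Since $H$ is convex and $e^{-H}$ is integrable, $H$ has compact sublevel sets.

Condition on the projection $y$ of $B$ onto $\mathcal E^\perp$. The component of $B$ in $\mathcal E$ then has density proportional to $e^{-H_y}$, where
$$H_y(x)=H(y+x)-\min_{x'\in\mathcal E}H(y+x').$$
The statistic in the lemma is $H_y$ evaluated at that component.

Let $\mu(t)$ be the $D$-dimensional volume of $\{H_y\le t\}$. Shrinking this set by a factor $\theta\in(0,1)$ toward a minimizer maps it into $\{H_y\le\theta t\}$. Hence $\mu(t)/t^D$ is nonincreasing.

Fix $t>0$ and put $C=\mu(t)/t^D>0$. Fubini's theorem and integration by parts give
$$\int_{H_y\le t}e^{-H_y}=e^{-t}\mu(t)+\int_0^te^{-s}\mu(s)\,ds\ \ge\ CD\int_0^te^{-s}s^{D-1}ds,$$
$$\int_{H_y>t}e^{-H_y}=\int_t^\infty e^{-s}\big(\mu(s)-\mu(t)\big)ds\ \le\ CD\int_t^\infty e^{-s}s^{D-1}ds .$$
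So the conditional odds that $H_y>t$ are at most the odds that $G_D>t$. The same then holds for the probabilities, and we average over $y$. ∎

### A.2 Comparison With Laplace Errors

**Lemma 3.** Let $e,A\in\mathbb R^n$ satisfy $A_i\ne0$ and $e_iA_i\ge0$ for all $i$. For every $\kappa\ge0$ and every subspace $\mathcal E$,
$$W(e;\mathcal E)\le\kappa W(A;\mathcal E)+\sum_i\big(|e_i|-\kappa|A_i|\big)_+ .$$

*Proof.* For $s\in\{-1,1\}$ and $x\ge0$, we have the following form of Knight's (1998) identity:
$$\rho_\tau(sx)-\rho_\tau(sx-v)=\big(\tau-\mathbf 1\{s=-1\}\big)v-(sv-x)_+ .\tag{6}$$
For $s=1$ it follows from $\rho_\tau(y)=\tau y+(-y)_+$. For $s=-1$ it follows from $\rho_\tau(y)=(\tau-1)y+y_+$.

The right side of (6) is nondecreasing and 1-Lipschitz in $x$. Take $s=\operatorname{sign}A_i$, and compare $x=|e_i|$ with $x=\kappa|A_i|$. Then sum over $i$, maximize over $v\in\mathcal E$, and use $W(\kappa A;\mathcal E)=\kappa W(A;\mathcal E)$. ∎

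### A.3 Proof of Lemma 1

Differentiating $L_\tau$ shows that
$$|L_\tau(u)|\ge\frac{|u-\tau|}{\tau(1-\tau)} .\tag{7}$$
In case 2, $Q$ is $(1/p_0)$-Lipschitz. In case 3, $Q(u)=q$ for $|u-\tau|<\delta$, and $|Q(u)-q|\le1$ elsewhere. Both claims follow from (7).

In case 1, the distribution function $F$ and its complement are log-concave. Their tangents at $q$ give, for all $y$,
$$F(y)\le\tau e^{(y-q)p(q)/\tau},\qquad 1-F(y)\le(1-\tau)e^{-(y-q)p(q)/(1-\tau)} .\tag{8}$$
Put $y=Q(u)$. Use the first inequality for $u<\tau$ and the second for $u>\tau$. This gives $\kappa_\tau(F)\le\tau(1-\tau)/p(q)$, and letting $u\to\tau$ gives equality.

Suppose in addition that the support lies in $[0,1]$. By log-concavity, $p(y)\le p(q)e^{\beta(y-q)}$ for some $\beta$. Integrating over $[0,q]$ and over $[q,1]$ gives
$$\frac{p(q)}{\tau(1-\tau)}=\frac{p(q)}\tau+\frac{p(q)}{1-\tau}\ge\frac\beta2\Big[\coth\frac{\beta q}2+\coth\frac{\beta(1-q)}2\Big]\ge\frac1q+\frac1{1-q}\ge4 .$$
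Here we used $x\coth x\ge1$, and the case $\beta=0$ is read as a limit. ∎

### A.4 Proof of Theorem 1

(a) Put $\varepsilon_i=Q_i(\zeta_i)$ and $A_i=L_{\tau_i}(\zeta_i)$. Almost surely $A_i\ne0$, $\varepsilon_iA_i\ge0$ and $|\varepsilon_i|\le\kappa|A_i|$. Lemma 3 gives the first comparison. The density of $A$ is proportional to $\exp\{-\sum_i\rho_{\tau_i}(A_i)\}$, so Lemma 2 gives the second.

(b) Here $W(A;\mathcal E)$ is a sum of $D$ of the variables $\rho_{\tau_i}(A_i)$. These are independent standard exponentials.

(c) For $n=1$ we have $W=\rho_\tau(\varepsilon_1)$. Therefore
$$Q(u)\le\frac C\tau\log\frac1{1-u}\quad(u>\tau),\qquad |Q(u)|\le\frac C{1-\tau}\log\frac1u\quad(u<\tau).$$
So $Q/L_\tau$ is bounded outside any neighborhood of $\tau$.

Now let $u=\tau+\delta$ and $n=\lceil\delta^{-2}\rceil$, and fit the constant $y=Q(u)\ge0$. An observation with $\zeta_i\ge u$ gains $\tau y$. Every other observation gains at least $(\tau-1)y$. Thus
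$$W\ge y\sum_i\big(\tau-\mathbf 1\{\zeta_i<u\}\big).$$
As $\delta\downarrow0$, the sum multiplied by $\delta$ converges in law to $N(-1,\tau(1-\tau))$. Hence $\mathbb P(W\ge y/\delta)$ stays bounded away from zero. The assumed tail bound then forces $Q(\tau+\delta)/\delta$ to stay bounded.

For $u=\tau-\delta$, the same argument applies with $W\ge|Q(u)|\sum_i(\mathbf 1\{\zeta_i\le u\}-\tau)$. By (7), $\kappa_\tau(F)<\infty$. ∎

### A.5 Proof of Theorem 2

Dividing the losses by $\kappa$, we may assume $\kappa=1$. If $\ell_i'(\varepsilon_i)=0$ almost surely, then $\varepsilon_i$ minimizes $\ell_i$, and observation $i$ never contributes a gain. Delete such coordinates; this does not increase the dimension of $\mathcal E$.

Fix a remaining index and omit it from the notation. We construct a log-concave density whose score has the law of $\ell'(\varepsilon)$. This is the one-dimensional moment measure construction (Cordero-Erausquin and Klartag, 2015). Define
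$$\xi(u)=\ell'(Q(u)),\qquad I(u)=\int_u^1\xi,\qquad L(u)=\int_{1/2}^u\frac{ds}{I(s)} .$$
The function $I$ is concave, vanishes at 0 and 1, and is not identically zero. So it is positive on $(0,1)$.

Condition (4) says that $I(F(y))\le p(y)$ almost everywhere. Thus $L\circ F$ has derivative at least 1 almost everywhere on $\{0<F<1\}$. It follows that
$$0\le Q(u')-Q(u)\le L(u')-L(u)\qquad(u<u').\tag{9}$$

The range of $L$ is all of $\mathbb R$. To see this, suppose that $L$ is bounded above. By (9), so is $Q$, and hence so is $\xi$. Then $I(u)\le C(1-u)$, which makes $L$ unbounded, a contradiction. The lower end is treated in the same way.

Consequently $S=Q\circ L^{-1}$ is nondecreasing and 1-Lipschitz on $\mathbb R$. The variable $B=L(\zeta)$ satisfies $\varepsilon=S(B)$. It has density $e^{-H}$, where $H=-\log I\circ L^{-1}$.

The function $H$ is locally Lipschitz, with $H'=\ell'\circ S$ almost everywhere, so it is convex. Also, $S(B+x)\le\varepsilon+x$ for $x\ge0$, and the reverse inequality holds for $x\le0$. For $t$ of either sign, we obtain
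$$H(B+t)-H(B)=\int_0^t\ell'(S(B+x))\,dx\ \le\ \int_0^t\ell'(\varepsilon+x)\,dx=\ell(\varepsilon+t)-\ell(\varepsilon).$$

Restore the indices and take $t=-v_i$. Simultaneously for all $v$,
$$\sum_i\big[\ell_i(\varepsilon_i)-\ell_i(\varepsilon_i-v_i)\big]\le\sum_i\big[H_i(B_i)-H_i(B_i-v_i)\big].$$
Lemma 2 completes the proof. ∎

## B Proofs for Box Constraints

Condition on the design, and put $\varepsilon_i=\omega_i(Y_i-q_i)$. These variables are independent, and their lower $\tau_i$-quantiles are zero. By (3) and the positive homogeneity of $\rho_\tau$,
$$n\big(\hat V^{\rm KCMC}-\hat V^{\rm or}\big)=\max_{\eta\in\Psi}\sum_i\Big[\rho_{\tau_i}(\varepsilon_i)-\rho_{\tau_i}\big(\varepsilon_i-\Delta_i(\eta_i-\eta_i^*)\big)\Big]\le W(\varepsilon;\mathcal E),\tag{10}$$
where $\mathcal E=\operatorname{diag}(\Delta_i)(\Psi+\mathbb R\eta^*)$. This space has dimension at most $D+1$. For well-specified features it has dimension $\dim\Psi$, and (10) is an equality.

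### B.1 Proof of Theorem 3

(a) Apply Theorem 1(a) to (10). This uses the scale bound only at the sample points.

For equality, take atomless contexts and a policy with $\omega>0$. Let $\omega(Z)Y/\kappa$ be standard asymmetric Laplace given $Z$, and let $\psi_d(z)=\mathbf 1\{z=Z_d\}$ for $d\le D$. Then $\eta^*=0$, and Theorem 1(b) applies.

(b) Let $O=\hat V^{\rm KCMC}-\hat V^{\rm or}$. Evaluating (3) at a fixed $\eta$ and taking the infimum gives $\mathbb E[-O|\mathbf Z]\le S_n$. Now use $|O|=2O_+-O$ and part (a).

(c) The upper bound follows from (a). For the lower bound, put $\xi_i=\tau-\mathbf 1\{\varepsilon_i<0\}$ and $\tau_0=\min(\tau,1-\tau)$. Let $P$ be the orthogonal projection onto $\mathcal E$, and choose $v=tP\xi$ with $t>0$.

Given the signs, $v$ is fixed and each $|\varepsilon_i|$ has density at most $\bar p/\tau_0$. So the conditional mean of $(|v_i|-|\varepsilon_i|)_+$ is at most $\bar pv_i^2/(2\tau_0)$. Moreover,
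$$\mathbb E\,\xi^\top P\xi=\mathbb E\|P\xi\|^2=\tau(1-\tau)D .$$
Identity (6) therefore gives
$$\mathbb EW(\varepsilon;\mathcal E)\ge\tau(1-\tau)D\Big(t-\frac{\bar p\,t^2}{2\tau_0}\Big).$$
Take $t=\tau_0/\bar p$. ∎

### B.2 Proof of Corollary 1

The sufficiency statements follow from Theorem 3(b), conditional Markov's inequality, and the usual limit theorems for $\hat{\mathbb E}_n\varphi$.

Under the conditions of Theorem 3(c), the optimism $O$ is nonnegative. It satisfies $\mathbb E[nO]\ge c_0D$ for a fixed $c_0>0$, and $\mathbb E[(nO)^2]\le\kappa^2D(D+1)$. The Paley–Zygmund inequality gives
$$\mathbb P\big(nO\ge c_0D/2\big)\ge c_0^2/(8\kappa^2).\tag{11}$$

Consistency requires $O\to0$ in probability. By (11), it requires $D=o(n)$.

Next, put $B_n=\sqrt n(\hat V^{\rm or}-V^{\rm CMC})$. If $B_n$ and $B_n+\sqrt nO$ have the same limit law, then
$$\mathbb E\big[\arctan(B_n+\sqrt nO)-\arctan B_n\big]\to0 .$$
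Since $O\ge0$ and $B_n$ is tight, $\sqrt nO\to0$ in probability. By (11), $D=o(\sqrt n)$. ∎

### B.3 Proof of Corollary 2

Let $\kappa_0=\min_i\kappa_\tau(F_{Z_i})$. This time use the first inequality of (8) above the quantile and the second below it. They give
$$\rho_\tau(Y_i-q_i)\ge\kappa_0\,m_\tau(\zeta_i).$$
Hence, with probability at least $1-\alpha/2$,
$$\Sigma:=n(\hat V^{\rm IPW}-\hat V^{\rm or})=\sum_i\omega_i\rho_\tau(Y_i-q_i)\ge\kappa_0t .$$

By (10) and Theorem 1(a), $nO\le\kappa_0g$ with probability at least $1-\alpha/2$. On both events,
$$n(\hat V^{\rm IPW}-\hat V^{\rm KCMC})=\Sigma-nO\ge(1-g/t)\,\Sigma .$$
Rearranging proves the claim. ∎

### B.4 Proof of Proposition 1

Put $A_i=L_{\tau_i}(\zeta_i)$, which has density at most $1/4$. We have $|\varepsilon_i|\le\bar\omega(1-q_i)$ when $A_i>0$, and $|\varepsilon_i|\le\bar\omega q_i$ when $A_i<0$. So, for any $\kappa>0$,
$$\mathbb E\big(|\varepsilon_i|-\kappa|A_i|\big)_+\le\frac{\bar\omega^2\{q_i^2+(1-q_i)^2\}}{8\kappa}\le\frac{\bar\omega^2}{8\kappa}.$$
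Lemmas 2 and 3 give $\mathbb EW\le\kappa(D+1)+n\bar\omega^2/(8\kappa)$. Minimize over $\kappa$ and use (10).

For the lower bound, let $\omega$ be constant, and let $\mathbb P(Y=0|Z)=\tau=1-\mathbb P(Y=1|Z)$. Then $q=0$. Use the indicators of $D$ strata of size $m=n/D$. Fitting either 0 or $\omega$ in each stratum gives
$$\mathbb EW\ge\omega D\,\mathbb E\big(m\tau-\operatorname{Bin}(m,\tau)\big)_+\ge c_\tau\,\omega D\sqrt m$$
for some $c_\tau>0$. The last step holds because the expectation is positive for every $m$ and is asymptotic to $\sqrt{m\tau(1-\tau)/(2\pi)}$. ∎

### B.5 Proof of Theorem 5

(a) Use the same variables $A_i=L_{\tau_i}(\zeta_i)$ for all policies. For every mixture $\pi$, the errors $\varepsilon_i^\pi=\omega_i^\pi(Y_i-q_i)$ satisfy $\varepsilon_i^\pi A_i\ge0$ and $|\varepsilon_i^\pi|\le\kappa|A_i|$.

The dual solution $\eta^*$ is linear in $\pi$. Hence the spaces in (10), for all $\pi\in\Pi_j$, lie in one space $\mathcal E_j$ of dimension at most $d_j=D_j+M_j$. Lemma 3 is pathwise, so
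$$\sup_{\pi\in\Pi_j}n\big(\hat V_j^{\rm KCMC}(\pi)-\hat V^{\rm or}(\pi)\big)\le\kappa W(A;\mathcal E_j)\preceq\kappa G_{d_j}.$$

Since $\mathbb Ee^{G_d/2}=2^d$, Markov's inequality gives
$$\mathbb P\big\{G_{d_j}>2\big(d_j\log2+\log(1/\nu_j)+t\big)\big\}\le\nu_je^{-t}.$$
A union bound over $j$ proves the first claim. The second follows as in Theorem 3(b).

(b) Let $\Xi$ be the maximum in (a), and put
$$\Xi'=\max_{k\le N}\big\{\hat V^{\rm or}(\pi_k)-V^{\rm CMC}(\pi_k)\big\}.$$
Both $\hat V^{\rm or}$ and $V^{\rm CMC}$ are linear in the policy. Therefore
$$V^{\rm CMC}(\hat\pi)\ge\check V_{\hat\jmath}(\hat\pi)-\Xi-\Xi' .\tag{12}$$

The summand $\varphi=c\,[q+a(Y-q)_+-b(q-Y)_+]$ lies in $[-\bar c(\bar b-1),\bar c]$, an interval of length $\bar b\bar c$. Bound $\Xi'$ by Hoeffding's inequality and a union bound, and bound $\Xi$ by (a), each at level $\alpha/2$.

(c) In (12), use $\check V_{\hat\jmath}(\hat\pi)\ge\check V_j(\pi)$ and take expectations. The claim follows from three bounds:
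$$\mathbb E\hat V_j^{\rm KCMC}(\pi)\ge V^{\rm CMC}(\pi)-\mathbb ES_{n,j}(\pi),\qquad \mathbb E\Xi\le\frac{2\kappa}n,\qquad \mathbb E\Xi'\le\bar b\bar c\sqrt{\frac{\log N}{2n}} .$$
The last is the maximal inequality for sub-Gaussian variables. ∎

## C Proof of Theorem 4

Condition on the design. Let $a_i$ and $b_i\le\infty$ be the conditional essential infimum and supremum of $w^0$. Since its conditional mean is 1, either $a_i=b_i=1$ or $a_i<1<b_i$. Since $h(Z_i)$ is finite, $f_i=f_{Z_i}$ is finite on $(a_i,b_i)$. Let $f_i'$ be its right derivative there.

Write $\tau_i(\lambda)=\tau_\lambda(Z_i)$, so that $\int_0^\infty\tau_i=1$. Put $J(\lambda)=\{i:a_i<\lambda<b_i\}$. For $i\in J(\lambda)$ we have $0<\tau_i(\lambda)<1$, and we let $\eta_i(\lambda)$ be the conditional $\tau_i(\lambda)$-quantile of $r_i$.

**Step 1: the function $R$.** Define
$$R_i=\int_{a_i}^{b_i}\rho_{\tau_i(\lambda)}\big(r_i-\eta_i(\lambda)\big)\,d\lambda .$$
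This is a fixed function of $(Y_i,Z_i)$. By the quantile coupling with a Laplace variable, the integrand has conditional mean at most $k(\lambda)$. Thus $\mathbb E[R_i|Z_i]\le K$.

We also have $\rho_\tau(x)\ge(\tau-u)x$ for every $u\in[0,1]$. Take $u=\mathbf 1\{w^0>\lambda\}$, which has conditional mean $\tau_i(\lambda)$. Taking expectations and integrating over $\lambda$ gives
$$\mathbb E[R_i|Z_i]\ge\mathbb E[(1-w^0)r\mid Z_i].$$
Hence $\mathbb E[r-R]\le\mathbb E[w^0r]$.

**Step 2: balancing one layer.** For each $\lambda$, minimize $\sum_iu_ir_i$ over $u\in[0,1]^n$, subject to two conditions:

- $u_i=\tau_i(\lambda)$ for $i\notin J(\lambda)$;
- on $J(\lambda)$, the vector $u-\tau(\lambda)$ is orthogonal to the features and to $(f_i'(\lambda))_i$.

The point $u=\tau(\lambda)$ is feasible. Let $u(\lambda)$ be the solution of smallest norm, which is a Borel function of the data of the program.

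The dual of this program has the form (3), with at most $D+1$ constraints. Adjoin the vector $\eta(\lambda)$ to their span, as in (10). This gives
$$\sum_iu_i(\lambda)r_i\le\sum_i\tau_i(\lambda)r_i-\sum_{i\in J(\lambda)}\rho_{\tau_i(\lambda)}\big(r_i-\eta_i(\lambda)\big)+W_\lambda ,\tag{13}$$
where $W_\lambda$ is the statistic of Theorem 1 for the enlarged span. In particular, $0\le W_\lambda\preceq k(\lambda)G_{D+2}$.

Put $\bar W=\int_0^\infty W_\lambda\,d\lambda$. Jensen's inequality for the probability density $k/K$ gives the stated convex order bound. If $K=0$, then $\bar W=0$.

**Step 3: adding the layers.** Define $w_i=\int_0^\infty u_i(\lambda)\,d\lambda$. The constants are balanced in every layer, so $\sum_iu_i(\lambda)=\sum_i\tau_i(\lambda)$. All these integrals are therefore finite.

Integrating the constraints shows that $w-\mathbf 1$ is orthogonal to $\Psi$. Integrating (13) gives
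$$\sum_iw_ir_i\le\sum_i(r_i-R_i)+\bar W .\tag{14}$$

**Step 4: the f-constraint.** An index with $a_i=b_i$ has $w_i=1$ and contributes zero. For any other index and any finite $x\in[a_i,b_i]$,
$$f_i(x)=\int_{a_i}^{b_i}\big(\mathbf 1\{\lambda<x\}-\mathbf 1\{\lambda<1\}\big)f_i'(\lambda)\,d\lambda .\tag{15}$$
At the endpoints, this uses lower semicontinuity.

Suppose that $w_i\in(a_i,b_i)$. By monotonicity of $f_i'$,
$$\big(u_i(\lambda)-\mathbf 1\{\lambda<w_i\}\big)\big(f_i'(\lambda)-f_i'(w_i)\big)\ge0 .$$
The first factor integrates to zero. Combining this with (15) gives
$$f_i(w_i)\le\int_{a_i}^{b_i}\big(u_i(\lambda)-\mathbf 1\{\lambda<1\}\big)f_i'(\lambda)\,d\lambda .\tag{16}$$
If $w_i$ is an endpoint, then $u_i(\lambda)=\mathbf 1\{\lambda<w_i\}$ almost everywhere, and (16) is an equality.

Each integrand in (16) is bounded below by the integrable function $(u_i(\lambda)-\mathbf 1\{\lambda<1\})f_i'(1)$. We may therefore sum over $i$ inside the integral. The extra constraint in Step 2 lets us replace $u_i$ by $\tau_i$ in that sum. By (15) and Tonelli's theorem,
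$$\sum_if_i(w_i)\le\sum_i\int_{a_i}^{b_i}\big(\tau_i(\lambda)-\mathbf 1\{\lambda<1\}\big)f_i'(\lambda)\,d\lambda=\sum_ih(Z_i).$$

**Step 5: meeting the budget.** Let $\theta=\gamma/\max(\gamma,\hat{\mathbb E}_nh)$. By convexity and $f_i(1)=0$, the weights $1+\theta(w_i-1)$ are feasible in (2). By (14),
$$\hat V^{\rm KCMC}\le\hat{\mathbb E}_n[r-R]+(1-\theta)\,\hat{\mathbb E}_nR+\bar W/n .$$
Since $1-\theta\le(\hat{\mathbb E}_nh-\gamma)_+/\gamma$, this proves (5).

Finally, $\mathbb Eh\le\gamma$, so
$$\mathbb E(\hat{\mathbb E}_nh-\gamma)_+\le\tfrac12\,\mathbb E\big|\hat{\mathbb E}_nh-\mathbb Eh\big|\le\frac{\sigma_h}{2\sqrt n}.$$
Take expectations in (5), first given the design, and use $\mathbb E[R|Z]\le K$ and $\mathbb E\bar W\le K(D+2)$. This proves the last claim. ∎
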